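# Minimax-Optimal Kernel Policy Iteration for Smooth Value Functions, and the Price of Fixed Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the error of the complete actor-critic recursion for undiscounted, control-affine optimal control in a reproducing kernel Hilbert space (RKHS). Niu et al. bounded a single step, assuming a convergent Galerkin scheme and a source condition. For a minimum-norm critic whose centers follow the trajectories of a stabilizing policy on an invariant set, we prove a stepwise bound that needs neither hypothesis. We then treat the full recursion. Suppose that the optimal value function lies in $H^\tau(\Omega)$, where $\Omega\subset\mathbb R^n$, $n\ge2$, and $\nu=\tau-n/2>2$. Suppose also that the optimal closed loop is exponentially stable on $\Omega$ and leaves it robustly invariant. Given $N$ samples of the state cost of accuracy $\varepsilon$, with $N$ large and $\varepsilon$ small, one convex program and a fixed number of policy iterations produce a stabilizing feedback with uniform error $O(N^{-(\nu-1)/n}+\varepsilon^{1-1/\nu})$. No stabilizing initial policy is needed. If the input matrix is nonzero at the origin, no deterministic method has a better worst-case order. Finally, if $\tau>2n$ and the problem is smooth near a point where the drift and input fields span $\mathbb R^n$, then every set of centers fixed in advance loses a power of $N$ in the worst case.

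## I. Introduction

An optimal feedback for a nonlinear system is read off from the gradient of a solution of the Hamilton-Jacobi-Bellman (HJB) equation. Policy iteration (PI) replaces this nonlinear equation by a sequence of linear ones, each of which must be discretized. A designer therefore needs to know where to center the basis functions, and how the errors of successive steps accumulate.

The relevant literature falls into three groups. The first studies PI without discretization. It goes back to the Newton iteration for the Riccati equation [2]. Recent work treats the regularity of the iterates and the invariance of the domain for deterministic problems [3], and quadratic convergence for viscous equations [4].

The second group applies kernel methods directly to the HJB equation [5]–[7]. In particular, Ehring, Azmi, and Haasdonk [5] prove convergence of a nonlinear collocation problem and solve it by kernel PI. They show that each step of this iteration is well posed, but leave its convergence open.

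The third group studies linear first-order equations such as that of the critic [8]–[10]. For smooth vector fields and an RKHS $H^\tau$, Giesl and Wendland [8] bound the error of the derivative *along* the flow by $Ch^{\tau-1-n/2}$, where $h$ is the fill distance. The actor also needs the derivatives *across* the flow, and differentiating the residual to reach them costs a power of $h$.

The work closest to this paper is that of Niu et al. [1]. For one step with $N$ critic centers, $M$ actor centers, and noise level $\delta$, their Theorem 4 states

$$\|\mu_i-\mu_{i,(M,N)}\|_\infty\le C(N)\delta+C_v\sup\mathcal P_{H_N}\,\|L_{\mathfrak K}^{-1}v\|_{L^2}+C_u\sup\mathcal P_{U_{i,M}}\,\|\mu_i\|_{\mathcal U_i}.\tag{1}$$

Here $\mathcal P$ denotes a power function and $L_{\mathfrak K}$ is the integral operator of the kernel. The bound assumes that the Galerkin scheme converges and that $v$ satisfies the source condition $v\in L_{\mathfrak K}(L^2)$. For noise measured in $L^2$, the factor $C(N)$ grows with $N$. The full recursion is studied in [1] only numerically.

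We change the trial space of the critic and tailor its centers to the dynamics. Under Assumption 1 below, Theorem 2 replaces (1) by a bound that has neither hypothesis and whose noise terms do not depend on $N$. Under Assumption 2, Theorem 3 proves that the whole recursion, started without a stabilizing policy, attains

$$\|\mu^{\bar\ell}-\mu^\star\|_\infty\le C\big(N^{-(\nu-1)/n}+\varepsilon^{1-1/\nu}\big),\qquad \nu=\tau-n/2>2,\tag{2}$$

for large $N$ and small sample error $\varepsilon$. Here $N$ counts the centers of all iterations together, and the number $\bar\ell$ of iterations depends only on $n$ and $\nu$.

Two lower bounds for Sobolev kernels complete the picture. Theorem 4 shows that both terms of (2) are optimal when the input matrix is nonzero at the origin. Theorem 5 shows that, for $\tau>2n$ and under local smoothness and rank conditions, no method attains (2) with centers chosen in advance. To our knowledge, these are the first matching upper and lower bounds for kernel PI, and the first proof that adapting the centers improves the rate for this HJB equation.

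Several tools are borrowed. The feature spaces are those of [1]. The critic is symmetric collocation [11, Ch. 16], as in [5], [8], with the tolerance constraints of support vector regression [12]. The local estimates use norming sets [11], and the seeding of trajectories resembles streamline placement [13]. The decreasing tolerances follow the iteratively regularized Gauss-Newton method [14]. The initialization is a kernel form of the subsolution relaxation of optimal control [15], [16]. The lower bounds use bump functions [17] and an average over directions familiar from velocity averaging [18].

### A. Notation

Throughout, $n\ge2$, and $\Omega\subset\mathbb R^n$ is the closure of a bounded connected Lipschitz domain containing the origin. Closed balls are written $\mathbb B(z,r)$. There are $c_\Omega,r_\Omega\in(0,1]$ such that $\Omega\cap\mathbb B(z,r)$ contains a ball of radius $c_\Omega r$ whenever $z\in\Omega$ and $r\le r_\Omega$. The norm $\|\cdot\|_\infty$ is taken over $\Omega$, and $|u|_R^2=u^{\rm T}Ru$.

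The RKHS $\mathcal H$ has kernel $\mathfrak K$ and is continuously embedded in $H^\tau(\Omega)$, where $\tau$ is real and $\nu\triangleq\tau-n/2>1$. For the Sobolev-Matérn kernel of smoothness $\tau$, we have $\mathcal H=H^\tau(\Omega)$ with equivalent norms. Functions in $H^\tau(\Omega)$ are extended to $H^\tau(\mathbb R^n)$ by a fixed bounded linear operator. We set $\mathcal H_0=\{v\in\mathcal H:v(0)=0,\ \nabla v(0)=0\}$. The positive constants $c,C$ may change from line to line and never depend on the discretization.

## II. Problem Formulation

Consider the system and cost

$$\dot x=f(x)+g(x)u,\qquad J(x_0,u)=\int_0^\infty\big(q(x)+|u|_R^2\big)\,dt,$$

where $u\in\mathbb R^m$, $f(0)=0$, $R\succ0$, and $q$ is continuous. In [1], $q(x)=x^{\rm T}Qx$. Admissible controls keep the state in $\Omega$ and drive it to the origin. The $C^1$ fields $f$ and $g$ are known and, after a cutoff outside $\Omega$, compactly supported. The cost $q$ enters only through its values at the centers.

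For a feedback $\mu$ with cost $V_\mu$, define

$$A(\mu)v=(f+g\mu)\cdot\nabla v,\qquad b(\mu)=-q-|\mu|_R^2,\qquad Bv=-\tfrac12R^{-1}g^{\rm T}\nabla v .$$

Exact PI solves $A(\mu^{\ell-1})v^\ell=b(\mu^{\ell-1})$ and sets $\mu^\ell=Bv^\ell$. For $V\in\mathcal H$, put

$$a_V=f+gBV,\qquad q_V=-f\cdot\nabla V+|BV|_R^2 .$$

The HJB equation reads $q_{V^\star}=q$, and we write $\mu^\star=BV^\star$ and $a^\star=a_{V^\star}$. Expanding squares gives

$$A(\mu)V^\star-b(\mu)=|\mu-\mu^\star|_R^2,\tag{3}$$

$$q_{V+w}=q_V-a_V\cdot\nabla w+|Bw|_R^2 .\tag{4}$$

**Assumption 1** (on a feedback $\mu$). The field $a=f+g\mu$ is $C^1$ on $\mathbb R^n$, with $a(0)=0$ and $\Lambda\triangleq\max\{1,\sup\|Da\|\}<\infty$. The Jacobian $Da$ has a nondecreasing modulus of continuity $\omega\le2\Lambda$. The flow $\phi_t$ of $a$ leaves $\Omega$ forward invariant, and for some $K,\lambda>0$,

$$\|D\phi_t(x)\|\le K\exp(-\lambda t),\qquad x\in\Omega,\ t\ge0.\tag{5}$$

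Condition (5) holds if $Da(0)$ is Hurwitz and the origin attracts $\Omega$. Indeed, all trajectories then enter, in bounded time, a neighborhood in which the variational equation has a quadratic Lyapunov function. Conversely, joining $x$ to $0$ by a path of bounded length in $\Omega$ shows that (5) implies

$$|\phi_tx|\le C\exp(-\lambda t),\qquad x\in\Omega.\tag{6}$$

**Assumption 2** (on the problem). We have $\nu>2$ and $f,g\in C^2$. The HJB equation has a solution $V^\star\in\mathcal H_0$ with $\|V^\star\|_{\mathcal H}\le S$, and $\mu^\star$ satisfies Assumption 1. For some $\kappa>0$, every $C^1$ feedback with $\|\mu-\mu^\star\|_\infty\le\kappa$ leaves $\Omega$ forward invariant.

The last condition holds, for instance, if $\partial\Omega$ is smooth and $a^\star$ points strictly inward. Integrating (3) along an admissible trajectory gives

$$J(x_0,u)=V^\star(x_0)+\int_0^\infty|u-\mu^\star(x)|_R^2\,dt,\tag{7}$$

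so $\mu^\star$ is optimal.

## III. Tailoring the Centers to the Closed-Loop Flow

In this section, $\mu$ satisfies Assumption 1, $A=A(\mu)$, and $T=1/(6\Lambda)$. Constants depend only on $\Omega,\tau,\omega,K,\lambda$ and an upper bound for $\Lambda$. They involve no higher derivatives of $a$. This matters because the iterates $Bv^\ell$ are less smooth than the functions in $\mathcal H$.

### A. Construction of the Centers

Let $\eta\in(0,1)$ be the constant of Lemma 4(b) in the Appendix. A set $Y$ *resolves* a point $z\in\Omega$ at scale $r$ if $Y$ meets every ball of radius $\eta r$ contained in $\Omega\cap\mathbb B(z,r)$.

**Definition.** A finite set $\Xi\subset\Omega$ is *$h$-tailored* to $\mu$ if, for every integer $j\ge0$ with $\rho_j\triangleq2^jh\le1$, there are a set $Y_j\subset\Omega$ and a number $0<k_j\le2^{-(1-1/\nu)j}h$ such that:

1. $Y_j$ resolves every point of $\Omega$ at scale $\rho_j$;
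2. $\Xi$ resolves $\phi_ty$ at scale $k_j$ for all $y\in Y_j$ and $0\le t\le T$.

Thus sparser families of trajectories are sampled more finely. An $h$-tailored set is also $2^ih$-tailored for every integer $i\ge0$.

**Lemma 1.** For every $h\le1$ there is an $h$-tailored set with at most $Ch^{-n}$ points.

*Proof.* Fix $j$ and write $\rho=\rho_j$ and $k=k_j=2^{-(1-1/\nu)j}h$. Select seeds $y_1,y_2,\dots$ as follows. While some ball of radius $\eta\rho$ in $\Omega$ misses all the arcs $\phi_{[-T,T]}y_l$ selected so far, add its center as a new seed. The seeds are $\eta\rho$-separated, so the process stops. The set $Y_j=\Omega\cap\bigcup_l\phi_{[-T,T]}y_l$ has property 1.

Let $\Xi_j$ consist of the points of $\Omega\cap(\eta k/\sqrt n)\mathbb Z^n$ within distance $k$ of $\bigcup_l\phi_{[-T,2T]}y_l$. Then $\Xi=\bigcup_j\Xi_j$ has property 2.

It remains to count. For $l<i$ and $t,t'\in[0,T]$, estimate (B1) of the Appendix gives

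$$\eta\rho<|y_i-\phi_{t'-t}y_l|\le2|\phi_ty_i-\phi_{t'}y_l|.$$

The $\eta\rho/4$-neighborhoods of the arcs $\phi_{[0,T]}y_l$ are therefore disjoint. By (B2), the $l$th has volume at least $c\rho^{n-1}(\rho+|a(y_l)|)$. Hence $\sum_l(\rho+|a(y_l)|)\le C\rho^{1-n}$.

The $l$th seed contributes at most $C(1+|a(y_l)|/k)$ lattice points, and $k\le\rho$. Consequently

$$\#\Xi_j\le Ck^{-1}\rho^{1-n}=Ch^{-n}2^{-j(n-2+1/\nu)},$$

which is summable in $j$. ∎

### B. A Sampling Inequality for the Gradient

**Theorem 1.** Under Assumption 1, there are $h_*,C>0$ such that, if $\Xi$ is $h$-tailored and $h\le\rho\le h_*$, then every $v\in H^\tau(\Omega)$ satisfies

$$\|\nabla v\|_\infty\le C\Big(\rho^{\nu-1}\|v\|_{H^\tau(\Omega)}+\rho^{-1}\max_{\xi\in\Xi}|Av(\xi)|\Big).\tag{8}$$

*Proof.* Replacing $h$ by a suitable $2^ih$, we may take $\rho=h$. Normalize $\|v\|_{H^\tau(\Omega)}=1$, and put $G=\|\nabla v\|_\infty$ and $\varepsilon=\max_\Xi|Av|$. We use the degree $d$, the measure $\mathfrak m$, and the local energy $E(z,r)=\mathfrak m(\mathbb B(z,r))^{1/2}$ defined in the Appendix.

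By (B2), during $[0,T]$ the trajectory of $x$ spends time at most $4r/|a(x)|$ in any ball of radius $r$. Fubini's theorem gives

$$\int_0^TE(\phi_tx,r)^2dt\le\frac{Cr}{|a(x)|+r}.\tag{9}$$

*Step 1: variation of $v$ along a sampled arc.* Let $k=k_j$, and suppose that $\Xi$ resolves $z$ at scale $k$. Take $P$ from Lemma 4(a) on $\mathbb B(z,k)$, and let $\tilde a$ be the affine Taylor polynomial of $a$ at $z$. The polynomial $\tilde a\cdot\nabla P$ has degree at most $d$, and on $\Omega\cap\mathbb B(z,k)$,

$$|Av-\tilde a\cdot\nabla P|\le k\omega(k)G+C(|a(z)|+k)k^{\nu-1}E(z,k).$$

By Lemma 4(b), $|Av(z)|$ is at most $C$ times the sum of $\varepsilon$ and this right side. Integrate along $z=\phi_ty$, and use (B1), (9), and the Cauchy-Schwarz inequality. For $y\in Y_j$ and $0\le\theta\le T$, this yields

$$|v(y)-v(\phi_\theta y)|\le C\Big(\theta\varepsilon+\theta k\omega(k)G+k^{\nu-1/2}\sqrt{\theta(|a(y)|+k)}\Big).\tag{10}$$

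*Step 2: transport of the gradient at one scale.* Let $z\in\Omega$, $0\le\theta\le T$, $z'=\phi_\theta z$, and $2\rho_j\le r_\Omega$. Set

$$\Delta=\nabla v(z)-D\phi_\theta(z)^{\rm T}\nabla v(z'),\qquad \bar E=E(z,2\rho_j)+E(z',2\rho_j).$$

Take $P$ and $P'$ from Lemma 4(a) on $\mathbb B(z,2\rho_j)$ and $\mathbb B(z',2\rho_j)$. Put $\Psi(y)=z'+D\phi_\theta(z)(y-z)$ and $Q=P-P'\circ\Psi$. Then $Q$ has degree at most $d$, and $|\nabla Q(z)-\Delta|\le C\rho_j^{\nu-1}\bar E$.

For $y\in\mathbb B(z,\rho_j)$, both $\Psi y$ and $\phi_\theta y$ lie in $\mathbb B(z',2\rho_j)$, and

$$Q(y)=(P-v)(y)+\big[v(y)-v(\phi_\theta y)\big]+(v-P')(\phi_\theta y)+\big[P'(\phi_\theta y)-P'(\Psi y)\big].$$

The first and third terms are at most $C\rho_j^\nu\bar E$. By (B3) and Lemma 4(a), the fourth is at most $C\theta\omega(2\rho_j)\rho_j(G+\rho_j^{\nu-1}\bar E)$. If $y\in Y_j$, the second is bounded by (10). Apply Lemma 4(b) to $Q$ and $Y_j$. Since $k_j\le h\le\rho_j$, we obtain

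$$|\Delta|\le C\Big(\rho_j^{\nu-1}\bar E+\rho_j^{-1}k_j^{\nu-1/2}\sqrt{\theta(|a(z)|+\rho_j)}+\theta\varepsilon/h+\theta\omega(2\rho_j)G\Big).\tag{11}$$

*Step 3: increasing the scale along a trajectory.* Fix $x\in\Omega$ and put

$$s=|a(x)|,\qquad \beta=2\nu-1+\tfrac1{2\nu}>\tfrac32,\qquad L_j=2^{\beta j}h,\qquad t_0=0.$$

If $sT<2h$, set $J=0$ and $t_1=T$. Otherwise, let $J$ be the largest integer with $2L_J\le sT$. For $0\le j\le J$, use (9) to choose $t_{j+1}\in[L_j/s,2L_j/s]$ such that

$$E(\phi_{t_{j+1}}x,4\rho_j)^2\le C\rho_j/L_j .$$

These intervals are disjoint and increasing.

In both cases, $t_{J+1}\in[2^{-\beta-1}T,T]$. Also $L_J\le C$, so $\rho_J\le Ch^{1/3}$. With $x_j=\phi_{t_j}x$ and $\theta_j=t_{j+1}-t_j$, we have

$$E(x_j,2\rho_j)+E(x_{j+1},2\rho_j)\le C\sqrt{\rho_j/L_j},\qquad \theta_j(|a(x_j)|+\rho_j)\le CL_j .$$

For $j=0$ the first inequality holds because $\rho_0=L_0$ and $E\le C$.

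Apply (11) with $z=x_j$ and $\theta=\theta_j$, and call the resulting difference $\Delta_j$. By the choice of $\beta$, both $\rho_j^{\nu-1/2}L_j^{-1/2}$ and $\rho_j^{-1}k_j^{\nu-1/2}L_j^{1/2}$ are at most $2^{-j/(4\nu)}h^{\nu-1}$. The sum $\sum_jD\phi_{t_j}(x)^{\rm T}\Delta_j$ telescopes. With $t(x)=t_{J+1}$, it follows that

$$\big|\nabla v(x)-D\phi_{t(x)}(x)^{\rm T}\nabla v(\phi_{t(x)}x)\big|\le\mathcal E\triangleq C\big(h^{\nu-1}+\varepsilon/h+\omega(Ch^{1/3})G\big).$$

*Step 4: contraction.* Iterate this inequality along the trajectory, which stays in $\Omega$. Each use advances time by at least $2^{-\beta-1}T$, so (5) gives

$$G\le K\mathcal E\sum_{i\ge0}\exp(-i\lambda2^{-\beta-1}T)\le C\mathcal E.$$

For small $h_*$, the term containing $G$ on the right is absorbed by the left side. ∎

## IV. Approximations for Policy Iteration

### A. Approximation of the Critic Update Step

As in [1], equip $\mathcal W=A\mathcal H$ and $\mathcal U_i=B_i\mathcal H$ with their quotient norms, where $B_i$ is the $i$th component of $B$. Let $\Phi(x)\in\mathcal H$ represent the functional $v\mapsto Av(x)$. The kernel of $\mathcal W$ is

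$$\mathfrak w(x,y)=(\Phi(x),\Phi(y))_{\mathcal H}=a(x)^{\rm T}\nabla_x\nabla_y^{\rm T}\mathfrak K(x,y)\,a(y).$$

Given centers $\xi_k$, data $y_k$, and a tolerance $\varepsilon\ge0$, the critic is

$$v_N=\arg\min\big\{\|w\|_{\mathcal H}:\ |Aw(\xi_k)-y_k|\le\varepsilon,\ 1\le k\le N\big\}.\tag{12}$$

If the constraints are feasible, the minimizer is unique and has the form $\sum_k\alpha_k\Phi(\xi_k)$. With $\mathbb W=[\mathfrak w(\xi_j,\xi_k)]$, the coefficients minimize $\alpha^{\rm T}\mathbb W\alpha$ subject to $|\mathbb W\alpha-y|_\infty\le\varepsilon$. No quadrature is involved.

The functions $\Phi(\xi_k)$ are automatically orthogonal to the nullspace of $A$. This orthogonality is assumed of the kernel translates in [1], but it fails whenever $\mathcal H$ contains the constants, since $A1=0$ and $(\mathfrak K_\xi,1)_{\mathcal H}=1$.

### B. Error Bounds for the Critic and the Actor

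Let $U_{i,M}\subset\mathcal U_i$ be spanned by the kernel of $\mathcal U_i$ at any $M$ actor centers. Write $\Pi_{U_{i,M}}$ for the orthogonal projection onto it and $\mathcal P_{U_{i,M}}$ for its power function.

**Theorem 2.** Let $\mu$ satisfy Assumption 1, and let $\Xi$ be $h$-tailored with $h\le h_*$. By Lemma 1, $N$ centers allow $h=CN^{-1/n}$. Let $v\in\mathcal H$ solve $Av=b$. Suppose that

$$\|b-b^\delta\|_{\mathcal W}\le\delta,\qquad |y_k-b^\delta(\xi_k)|\le\varepsilon,$$

and put $S_v=\|v\|_{\mathcal H}+\delta$. Then (12) is feasible, $\|v_N\|_{\mathcal H}\le S_v$, and

$$\|\nabla(v-v_N)\|_\infty\le C\mathcal D,\qquad \mathcal D\triangleq\delta+\varepsilon+\varepsilon^{1-1/\nu}S_v^{1/\nu}+h^{\nu-1}S_v .$$

Consequently $\|Bv-Bv_N\|_\infty\le C\mathcal D$, and the projected actor satisfies

$$\|B_iv-\Pi_{U_{i,M}}B_iv_N\|_\infty\le C\mathcal D+S_v\sup_\Omega\mathcal P_{U_{i,M}} .$$

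*Proof.* Choose $v^\delta\in\mathcal H$ with $Av^\delta=b^\delta$ and $\|v-v^\delta\|_{\mathcal H}\le\delta$. It is feasible in (12), so $\|v_N\|_{\mathcal H}\le S_v$. The difference $w=v^\delta-v_N$ has norm at most $2S_v$, and $|Aw|\le2\varepsilon$ on $\Xi$.

The case $S_v=0$ is trivial. Otherwise, apply (8) to $w$ with $\rho=\min\{h_*,\max\{h,(\varepsilon/S_v)^{1/\nu}\}\}$, and add $\|\nabla(v-v^\delta)\|_\infty\le C\delta$. This proves the gradient bound. The last assertion follows from

$$|(I-\Pi_{U_{i,M}})B_iv_N(x)|\le\mathcal P_{U_{i,M}}(x)\|B_iv_N\|_{\mathcal U_i}\le\mathcal P_{U_{i,M}}(x)S_v .\qquad∎$$

Theorem 2 also improves the critic term of (1) when the source condition does hold. For the Sobolev-Matérn kernel, that term is at best of order $N^{-\nu/n}$, and the source condition implies $v\in H^{2\tau}$. With exact data and the kernel of smoothness $2\tau$, Theorem 2 gives order $N^{-(\nu+\tau-1)/n}$.

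### C. Error Bounds for the Full Recursion

By (3), the data of each critic step are noisy data for $V^\star$ itself, and the noise is quadratic in the policy error. The following algorithm matches its tolerances to this noise.

> **Algorithm 1.** The inputs are $h$ and samples $\tilde q$ with $|\tilde q-q|\le h^\nu/2$.
>
> *Initialization.* Let $X=\Omega\cap h\mathbb Z^n$, and let $\langle\cdot\rangle_X$ denote the mean over $X$. Find $v^0\in\mathcal H_0$ that maximizes $\langle v\rangle_X-\sqrt h\,\|v\|_{\mathcal H}^2$ subject to $q_v\le\tilde q+h$ on $X$. Set $\mu^0=Bv^0$ and $h_0=h^{1/(4(n+1)(\nu-1))}$.
>
> *For $\ell=1,2,\dots$:*
> 1. Set $h_\ell=\max\{h,\,h_{\ell-1}^{3/2-1/\nu}\}$. Use Lemma 1 to build centers that are $h_\ell$-tailored to $\mu^{\ell-1}$.
> 2. Critic step: compute $v^\ell$ from (12) over $\mathcal H_0$, with $A=A(\mu^{\ell-1})$, data $-\tilde q-|\mu^{\ell-1}|_R^2$, and tolerance $h_\ell^\nu$.
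> 3. Actor step: set $\mu^\ell=Bv^\ell$.

The initialization is a convex program, because $q_v(\xi)$ is convex in $v$. It is finite-dimensional, because only the values and gradients of $v$ on $X$ appear besides the norm. For the rest of this section, constants depend only on $\Omega,\mathcal H,f,g,R,S,K,\lambda,\kappa$.

**Lemma 2.** Let Assumption 2 hold and let $S'\ge S$. There is $\kappa'>0$ such that $Bv$ satisfies Assumption 1 whenever

$$v\in\mathcal H_0,\qquad \|v\|_{\mathcal H}\le S',\qquad \|Bv-\mu^\star\|_\infty\le\kappa'.$$

The number $\kappa'$ and the constants in Assumption 1 may depend on $S'$, but not on $v$.

*Proof.* Since $\nu>2$, the fields $a_v$ and $a^\star$ are bounded in $C^{1,\alpha}(\mathbb R^n)$ for some $\alpha>0$. This fixes $\omega$ and bounds $\Lambda$. Also $a_v(0)=0$, and $\Omega$ is invariant if $\kappa'\le\kappa$.

By interpolation, $\|a_v-a^\star\|_{C^1(\Omega)}\to0$ uniformly as $\kappa'\to0$. Fix $T_*>0$ with $K\exp(-\lambda T_*)\le1/4$. For small $\kappa'$, Gronwall's inequality shows that the flow of $a_v$ satisfies $\|D\phi_{T_*}\|\le1/2$ on $\Omega$. Invariance and the chain rule then give (5), with new constants. ∎

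**Lemma 3.** Under Assumption 2 and for small $h$, the function $v^0$ exists, $\|v^0\|_{\mathcal H}\le C$, and $\|\mu^0-\mu^\star\|_\infty\le Ch_0^{\nu-1}$.

*Proof.* The feasible set is closed and convex, and it contains $V^\star$. The objective is continuous and strongly concave, so $v^0$ exists. Put $w=v^0-V^\star$.

By (4) and the constraints, $a^\star\cdot\nabla w\ge-2h$ on $X$. Every point of $\Omega$ is within $Ch$ of $X$, and $a^\star\cdot\nabla w$ has Lipschitz constant at most $C\|w\|_{\mathcal H}$. Hence

$$a^\star\cdot\nabla w\ge-Ch(1+\|w\|_{\mathcal H})\quad\text{on }\Omega.$$

Integrate along the optimal trajectory up to time $\lambda^{-1}\log(1/h)$. Using (6) and $w(0)=0$, we find $w\le C\sqrt h\,(1+\|w\|_{\mathcal H})$ on $\Omega$. Comparing the objective at $v^0$ and at $V^\star$ gives

$$\sqrt h\,\big(\|v^0\|_{\mathcal H}^2-S^2\big)\le\langle w\rangle_X\le C\sqrt h\,\big(1+S+\|v^0\|_{\mathcal H}\big).$$

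Therefore $\|v^0\|_{\mathcal H}\le C$, $w\le C\sqrt h$, and $\langle w\rangle_X\ge-S^2\sqrt h$. The last two bounds imply $\langle|w|\rangle_X\le C\sqrt h$.

Let $r=h^{1/(2(n+1))}$. For $z\in\Omega$, the ball $\mathbb B(z,r)$ contains at least a fraction $cr^n$ of $X$. It thus contains a point where $|w|\le C\sqrt h\,r^{-n}=Cr$. As $w$ is Lipschitz, $\|w\|_\infty\le Cr$.

Finally, $w$ is bounded in $C^2$. Taylor's formula on a ball of radius $c_\Omega\sqrt r$ inside $\Omega\cap\mathbb B(z,\sqrt r)$ gives $|\nabla w(z)|\le C\sqrt r=Ch_0^{\nu-1}$. ∎

**Theorem 3.** Let Assumption 2 hold, and put

$$\bar\ell=\left\lceil\frac{\log\big(4(n+1)(\nu-1)\big)}{\log(3/2-1/\nu)}\right\rceil .$$

For all sufficiently small $h$, Algorithm 1 has the following properties.

1. Every step is well defined, and every $\mu^\ell$ satisfies Assumption 1 with constants independent of $\ell$ and $h$.
2. For every $\ell\ge0$, $\|\mu^\ell-\mu^\star\|_\infty\le Ch_\ell^{\nu-1}$.
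3. For every $\ell\ge\bar\ell$, we have $h_\ell=h$ and $0\le V_{\mu^\ell}-V^\star\le Ch^{2\nu-2}\log(1/h)$ on $\Omega$.
4. The initialization and the first $\bar\ell$ iterations use at most $C_0h^{-n}$ samples in total.

In particular, for large $N$ and small sample error $\varepsilon$, the choice $h=\max\{(C_0/N)^{1/n},(2\varepsilon)^{1/\nu}\}$ gives (2).

*Proof.* Let $S'\ge S$ bound $\|v^0\|_{\mathcal H}$. We prove by induction that

$$\|v^\ell\|_{\mathcal H}\le S',\qquad\|\mu^\ell-\mu^\star\|_\infty\le C_*h_\ell^{\nu-1},$$

for a constant $C_*$ fixed below. Lemma 3 covers $\ell=0$.

Assume the claim for $\ell-1$. Since $h_{\ell-1}\le h_0$ and $h_0\to0$ as $h\to0$, Lemma 2 applies to $\mu^{\ell-1}$ for small $h$. By (3), the values of $A(\mu^{\ell-1})V^\star$ at the centers differ from the data by at most

$$\tfrac12h^\nu+\|R\|C_*^2h_{\ell-1}^{2\nu-2}\le\Big(\tfrac12+\|R\|C_*^2h_0^{\nu/2-1}\Big)h_\ell^\nu .$$

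Here we used $2\nu-2=\nu(3/2-1/\nu)+(\nu/2-1)$. Because $\nu>2$, the right side is at most $h_\ell^\nu$ for small $h$.

Thus $V^\star$ is feasible in the critic step, and $\|v^\ell\|_{\mathcal H}\le S$. Apply (8) to $v^\ell-V^\star$ with $\rho=h_\ell$. This gives $\|\mu^\ell-\mu^\star\|_\infty\le C_1h_\ell^{\nu-1}$, where $C_1$ depends on $S'$ but not on $C_*$. Take for $C_*$ the larger of $C_1$ and the constant of Lemma 3, and then restrict $h$. This closes the induction and proves assertions 1 and 2.

The definition of $\bar\ell$ gives $h_\ell=h$ for $\ell\ge\bar\ell$. Both $\mu^\ell$ and $\mu^\star$ are Lipschitz and vanish at the origin. By (6), their difference along a trajectory of $\mu^\ell$ is at most $C\min\{h^{\nu-1},\exp(-ct)\}$. Assertion 3 now follows from (7). Assertion 4 follows from Lemma 1 and $h_\ell\ge h$. ∎

## V. Limits of Achievable Performance

In this section, Assumption 2 holds and $\mathcal H=H^\tau(\Omega)$ with equivalent norms. For a fixed $r>0$, let

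$$\mathcal V_r=\{V\in\mathcal H_0:\|V-V^\star\|_{\mathcal H}\le r\}.$$

We take $r$ so small that, by Lemma 2, each $V\in\mathcal V_r$ satisfies Assumption 2 for the state cost $q_V$, with common constants. The bound (2) is then uniform over $\mathcal V_r$. If $q\ge c|x|^2$, identity (4) shows that the costs $q_V$ are also positive definite for small $r$.

A *method* may know $f,g,R,V^\star$, and $r$. It learns about the unknown $V\in\mathcal V_r$ only by sampling $q_V$, and it must approximate $BV$. Constants may now depend on $V^\star$ and $r$.

### A. Arbitrary Methods

**Theorem 4.** Suppose that $g(0)\ne0$. Let $N\ge1$ and $0\le\varepsilon\le1$. Every deterministic method that uses $N$ adaptively chosen samples of accuracy $\varepsilon$ has worst-case uniform error over $\mathcal V_r$ at least

$$c\big(N^{-(\nu-1)/n}+\varepsilon^{1-1/\nu}\big).$$

*Proof.* Fix a smooth $\psi$, supported in the open unit ball, with $g(0)^{\rm T}\nabla\psi(0)\ne0$. Consider $w=c\rho^\nu\psi((\cdot-z)/\rho)$, where $z$ is near the origin and $0\notin\mathbb B(z,\rho)$. By (A1), $V^\star\pm w\in\mathcal V_r$ for small $c$. Also $|Bw(z)|\ge c'\rho^{\nu-1}$.

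Run the method on exact values of $q$. It suffices to choose $w$ so that these values are legitimate data for both $V^\star+w$ and $V^\star-w$. The output is then in error by at least $|Bw(z)|$ for one of the two.

First, among $N+1$ disjoint balls of radius $\rho=c''N^{-1/n}$, one contains no sample. If $w$ is supported there, then $q_{V^\star\pm w}=q$ at all the samples.

Second, if $\varepsilon>0$, take $\rho=c''\varepsilon^{1/\nu}$ and $|z|=2\rho$. On the support of $w$ we have $|a^\star|\le C\rho$. By (4), $|q_{V^\star\pm w}-q|\le C(\rho^\nu+\rho^{2\nu-2})\le\varepsilon$ everywhere, if $c''$ is small. ∎

A bump supported away from the critic centers is also invisible to a single critic step. So the term $h^{\nu-1}S_v$ in Theorem 2, with $h=CN^{-1/n}$, has optimal order as well.

### B. Methods with Fixed Centers

For linear recovery problems on a ball, adaptive sampling gains at most a constant factor [17]. Here the optimal trajectories depend on the unknown cost, and the conclusion is different.

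**Theorem 5.** Let $\tau>2n$. Suppose that $f,g,V^\star$ are $C^\infty$ near an interior point $x_0\neq0$ of $\Omega$ at which $\operatorname{rank}[f(x_0)\ \ g(x_0)]=n$. Let

$$0<\gamma<\frac{\tau-2n}{2(\tau+n-1)} .$$

There is $c>0$ with the following property. For all large $N$ and every set $\Xi\subset\Omega$ of at most $N$ points, there are $V_+,V_-\in\mathcal V_r$ such that

$$q_{V_+}=q_{V_-}\ \text{ on }\Xi,\qquad \|BV_+-BV_-\|_\infty\ge cN^{-(\nu-1-\gamma)/n}.$$

Thus no method that fixes its sample points in advance attains (2), even with exact data.

*Proof.* Define $\sigma$ by $\gamma=(\tau-n-1-\sigma)/(2(\tau+\sigma))$. The hypothesis on $\gamma$ gives $n-1<\sigma<\tau$. With a small $c_1$ to be chosen, put

$$h=c_1N^{-1/n},\qquad \rho=h^{1-1/(\tau+\sigma)},\qquad L=h^{\tau/(\tau+\sigma)} .$$

Then $h=o(\rho)$, $\rho=o(L)$, and $L^2=o(h)$. Moreover,

$$L=\rho^\sigma h^{1-\sigma},\qquad L^{-1}=(\rho/h)^\tau,\qquad\rho^{\nu-1/2}=h^{\nu-1-\gamma}.\tag{13}$$

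*Step 1: a family of closed loops.* Let $\psi_0$ be a smooth cutoff that equals one near $x_0$ and vanishes near the origin. Put $V_p=V^\star+\psi_0(x)\,p\cdot(x-x_0)$. Near $x_0$, its closed loop is $a_p=a^\star-\frac12gR^{-1}g^{\rm T}p$. By (6), $a^\star(x_0)\ne0$, so $e_p=a_p/|a_p|$ is defined there for small $p$.

By the rank condition, $a^\star(x_0)$ and the columns of $g(x_0)$ span $\mathbb R^n$. Hence $p\mapsto e_p(x_0)\in S^{n-1}$ is a submersion at $p=0$. By the inverse function theorem and continuity, there are an $(n-1)$-dimensional disk $P_0$ about $0$ and a ball $D=\mathbb B(x_0,r_0)\subset\Omega\setminus\{0\}$ such that, for $x\in D$ and $p\in P_0$:

- $V_p\in\mathcal V_{r/2}$;
- the map $p\mapsto e_p(x)$ is injective on $P_0$, with Jacobian bounded below;
- $|g(x)^{\rm T}\zeta|\ge c|\zeta|$ for every $\zeta\perp e_p(x)$.

Let $\varphi_t$ be the flow of $e_p$. For $z\in\mathbb B(x_0,r_0/4)$, use the coordinates $Z(t,y)=\varphi_t(z+y)$, where $y\perp e_p(z)$ and $|t|,|y|\le t_0$. For a small fixed $t_0$, the map $Z$ is a diffeomorphism into $D$, and $|Z(t,y)-Z(t,0)|\le2|y|$. The derivatives of $Z$ and $Z^{-1}$ of each order are bounded uniformly in $z$ and $p$.

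*Step 2: in most directions, few segments stay close to $\Xi$.* Mollify, at scale $h$, the indicator of the $h$-neighborhood of $\Xi$. The result $\chi$ takes values in $[0,1]$, equals one on $\Xi$, and satisfies $|D^\alpha\chi|\le C_\alpha h^{-|\alpha|}$. Its support has volume at most $CNh^n=Cc_1^n$.

Fix $\vartheta\in C_c^\infty(0,1)$ with $\vartheta\ge0$ and $\int\vartheta=1$. For a unit vector $e$, define

$$F_e(x)=\int\vartheta(t)\chi(x+tLe)\,dt,\qquad F_e^*(x)=\sup_{y\perp e,\ |y|\le2\rho}F_e(x+y).$$

Since $\sigma>n-1$, the space $H^{\sigma/2}$ embeds in $L^\infty$ on balls of $e^\perp$. Apply this embedding at scale $\rho$ and integrate over $x$. This gives

$$\|F_e^*\|_{L^2(\mathbb R^n)}^2\le C\int(1+\rho|\zeta|)^\sigma\,|\hat\vartheta(Le\cdot\zeta)|^2\,|\hat\chi(\zeta)|^2\,d\zeta .$$

The band $\{e\in S^{n-1}:|e\cdot\zeta|\le s|\zeta|\}$ has measure at most $Cs$, and $\hat\vartheta$ decays rapidly. Hence

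$$\int_{S^{n-1}}|\hat\vartheta(Le\cdot\zeta)|^2\,de\le C\min\{1,(L|\zeta|)^{-1}\}.$$

Using (A1) for $\chi$, and then (13), we conclude that

$$\int_{S^{n-1}}\|F_e^*\|_{L^2}^2\,de\le C\int\big(1+\rho^\sigma L^{-1}|\zeta|^{\sigma-1}\big)|\hat\chi|^2\,d\zeta\le Cc_1^n,\tag{14}$$

with $C$ independent of $c_1$.

*Step 3: choice of a tube.* For each $x\in D$, change variables from $p$ to $e_p(x)$. By (14) and Fubini's theorem, some $p\in P_0$ satisfies

$$\int_DF^*_{e_p(x)}(x)^2\,dx\le Cc_1^n .$$

Fix this $p$. Let $I=\lfloor t_0/L\rfloor$ and $z_i=\varphi_{iL}(z)$ for $0\le i<I$. The maps $z\mapsto z_i$ are injective, with Jacobians bounded below. Averaging over $z$ therefore gives a $z$ for which the mean over $i$ of $F^*_{e_p(z_i)}(z_i)^2$ is at most $Cc_1^n$.

Fix $c_1$ so that this mean is at most $1/8$. Then at least half of the indices are *good*, meaning that $F^*_{e_p(z_i)}(z_i)\le1/2$.

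Put $\vartheta_i(t)=L^{-1}\vartheta(t/L-i)$ and $\tilde\chi=\chi\circ Z$. We claim that, for large $N$, every good $i$ satisfies

$$F_i(y)\triangleq\int\vartheta_i(t)\tilde\chi(t,y)\,dt\le\tfrac34,\qquad|y|\le\rho.\tag{15}$$

To see this, write $e=e_p(z_i)$. For $0\le t\le1$,

$$Z((i+t)L,y)=Z(iL,y)+tLe+O(L^2).$$

Since $|\nabla\chi|\le C/h$ and $L^2=o(h)$, it follows that $F_i(y)=F_e(Z(iL,y))+o(1)$. The point $Z(iL,y)$ is within $2\rho$ of $z_i$. Removing its displacement along $e$ changes $F_e$ by $O(\rho/L)=o(1)$, because $|e\cdot\nabla F_e|\le C/L$. Hence $F_i(y)\le F_e^*(z_i)+o(1)$, which proves (15).

*Step 4: a staircase that the samples cannot see.* For good $i$ and $|y|\le\rho$, define

$$s_i(t,y)=\frac1{1-F_i(y)}\int_{-\infty}^t\vartheta_i(t')\big(1-\tilde\chi(t',y)\big)\,dt',\qquad \bar s_i(t)=\int_{-\infty}^t\vartheta_i(t')\,dt' .$$

Both functions equal $0$ for $t\le iL$ and $1$ for $t\ge(i+1)L$. Moreover, $\partial_ts_i$ vanishes at the points of $\Xi$. By (15), $|D^\alpha s_i|\le C_\alpha h^{-|\alpha|}$.

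Choose good indices $i_1<\dots<i_{2I'}$, where $I'=\lfloor I/4\rfloor$. Let $\psi_1$ be a fixed smooth function, supported in the open unit ball of $\mathbb R^{n-1}$, with $\nabla\psi_1(0)\ne0$. In the coordinates $Z$, set

$$w=\psi_1(y/\rho)\Big(\sum_{k\le I'}s_{i_k}-\sum_{k>I'}s_{i_k}\Big),$$

and define $\bar w$ in the same way with $\bar s_i$ in place of $s_i$. Both extend by zero to smooth functions supported in a tube of volume at most $C\rho^{n-1}$. Since $\partial_t=e_p\cdot\nabla$, we have $a_p\cdot\nabla w=0$ on $\Xi$.

The differences $s_i-\bar s_i$ have disjoint supports, so $|D^\alpha(w-\bar w)|\le C_\alpha h^{-|\alpha|}$. Since $\rho\le L$, we also have $|D^\alpha\bar w|\le C_\alpha L^{-1}\rho^{-|\alpha|}$. By (A1) and (13),

$$\|w\|_{\mathcal H}\le C\rho^{(n-1)/2}\big(h^{-\tau}+L^{-1}\rho^{-\tau}\big)\le CL^{-1}\rho^{-\nu-1/2}.$$

For $t$ near $(i_{I'}+1)L$, we have $w=I'\psi_1(y/\rho)$. At that value of $t$ and $y=0$, the gradient of $w$ is orthogonal to $e_p$ and has length at least $c/(L\rho)$. By Step 1, $\|Bw\|_\infty\ge c/(L\rho)$. Therefore

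$$\|Bw\|_\infty/\|w\|_{\mathcal H}\ge c\rho^{\nu-1/2}=ch^{\nu-1-\gamma}.$$

Finally, take $V_\pm=V_p\pm\frac r2\,w/\|w\|_{\mathcal H}$. By (4), the quadratic terms in $q_{V_+}-q_{V_-}$ cancel. What remains is a constant multiple of $a_p\cdot\nabla w$, which vanishes on $\Xi$. ∎

## VI. An Example

We check the hypotheses for the benchmark of [1]. Let $\Omega=[-1,1]^2$, $R=1$, $q=|x|^2$, and $\varsigma=2+\cos2x_1\ge1$, with

$$f=\begin{bmatrix}-x_1+x_2\\-\frac12x_1-\frac12x_2(1-\varsigma^2)\end{bmatrix},\qquad g=\begin{bmatrix}0\\\varsigma\end{bmatrix}.$$

Here $V^\star=\frac12x_1^2+x_2^2$ and $\mu^\star=-\varsigma x_2$. Under a feedback $\mu$, the closed loop is

$$\dot x_1=-x_1+x_2,\qquad \dot x_2=-\tfrac12x_1-\tfrac12(1+\varsigma^2)x_2+\varsigma(\mu-\mu^\star).$$

If $|\mu-\mu^\star|\le1/2$, this field points outward on no side of the square, so $\Omega$ is invariant. For $\mu=\mu^\star$, we have $\dot V^\star\le-|x|^2$, and the Jacobian at the origin has trace $-6$ and determinant $11/2$. Thus Assumption 2 holds for $\mathcal H=H^\tau(\Omega)$ and every $\tau>3$.

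Also $g(0)\ne0$, and $\det[f\ \ g]=\varsigma(x_2-x_1)$ is nonzero off the diagonal. For the smoothness $\tau=4.5$ tested in [1], the optimal worst-case error over $\mathcal V_r$ with exact samples therefore has order $N^{-5/4}$. Algorithm 1 attains it, and no choice of fixed centers does.

## VII. Conclusion

This paper extended the stepwise analysis of [1] to the full recursion. For smooth value functions and a robustly invariant domain, kernel PI with centers that follow the current policy keeps every iterate stabilizing and attains the rate (2). Under the hypotheses of Section V, this rate is minimax optimal and is out of reach of fixed centers.

The upper bounds concern the critic (12), not the two Galerkin methods of [1]. They count samples rather than arithmetic operations, and the algorithm has not been tested numerically here. We do not know whether the exponent or the threshold $\tau>2n$ in Theorem 5 is sharp. The full recursion for $1<\nu\le2$ is not covered.

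## VIII. Appendices

### A. Elements of Sobolev Approximation

Let $d=\lceil\tau\rceil-1$ and $v\in H^\tau(\mathbb R^n)$. Define a measure $\mathfrak m$ by the density $\sum_{|\alpha|=\tau}|D^\alpha v(x)|^2$ if $\tau$ is an integer, and otherwise by the density

$$\sum_{|\alpha|=d}\int_{\mathbb R^n}\frac{|D^\alpha v(x)-D^\alpha v(y)|^2}{|x-y|^{n+2(\tau-d)}}\,dy .$$

Then $\mathfrak m(\mathbb R^n)\le C\|v\|_{H^\tau}^2$. The $H^\tau$ seminorm of $v$ on $\mathbb B(z,r)$ is at most $E(z,r)=\mathfrak m(\mathbb B(z,r))^{1/2}$.

**Lemma 4.** Let $z\in\Omega$ and $0<r\le r_\Omega$, and take suprema over $\mathbb B(z,r)$ unless indicated otherwise.

(a) There is a polynomial $P$ of degree at most $d$ such that

$$\sup|v-P|+r\sup|\nabla(v-P)|\le Cr^\nu E(z,r),$$

$$\sup|\nabla P|\le C\big(\|\nabla v\|_\infty+r^{\nu-1}E(z,r)\big).$$

(b) There is $\eta\in(0,1)$, depending only on $n,d,c_\Omega$, with the following property. If $Y$ resolves $z$ at scale $r$, then every polynomial $Q$ of degree at most $d$ satisfies

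$$\sup|Q|+r\sup|\nabla Q|\le C\sup_{Y\cap\Omega\cap\mathbb B(z,r)}|Q| .$$

*Proof.* Choose $\mathbb B(z',c_\Omega r)\subset\Omega\cap\mathbb B(z,r)$, and let $\mathbb B'=\mathbb B(z',c_\Omega r/2)$. By equivalence of norms and scaling, polynomials of degree at most $d$ satisfy

$$\sup|Q|+r\sup|\nabla Q|\le C'\sup_{\mathbb B'}|Q|.$$

On the unit ball, the $H^\tau$ distance from a function to the polynomials of degree at most $d$ is bounded by a constant times its $H^\tau$ seminorm [19]. The embedding $H^\tau\hookrightarrow C^1$ and scaling give the first estimate in (a). The second follows by applying the displayed inequality to the components of $\nabla P$, since $\mathbb B'\subset\Omega$.

For (b), take $\eta=\min\{c_\Omega/2,1/(2C')\}$. Some point of $Y$ lies within $\eta r$ of a maximizer of $|Q|$ on $\mathbb B'$. At that point, $|Q|\ge\frac12\sup_{\mathbb B'}|Q|$. ∎

We also use the following estimate. Let $s\ge0$ and $\rho\le1$, and suppose that a smooth function $w$ satisfies $|D^\alpha w|\le\mathsf M\rho^{-|\alpha|}$ for $|\alpha|\le\lceil s\rceil$. Interpolation between $L^2$ and $H^{\lceil s\rceil}$ gives

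$$\|w\|_{H^s(\mathbb R^n)}\le C\mathsf M\rho^{-s}\,|\operatorname{supp}w|^{1/2}.\tag{A1}$$

### B. Estimates for the Flow

Let $|t|,|t'|\le2T=1/(3\Lambda)$. Gronwall's inequality gives $\|D\phi_t-I_n\|\le\exp(1/3)-1<1/2$. Since $a(\phi_tx)=D\phi_t(x)a(x)$, we obtain

$$\|D\phi_t\|\le2,\qquad |a(\phi_tx)-a(x)|\le\tfrac12|a(x)|,\tag{B1}$$

$$\tfrac12|a(x)|\,|t-t'|\le|\phi_tx-\phi_{t'}x|\le\tfrac32|a(x)|\,|t-t'| .\tag{B2}$$

The difference $\phi_ty-\phi_tx-D\phi_t(x)(y-x)$ vanishes at $t=0$. It solves the variational equation along $\phi_tx$ with a forcing of size at most $2\omega(2|y-x|)|y-x|$. Hence

$$|\phi_ty-\phi_tx-D\phi_t(x)(y-x)|\le4|t|\,\omega(2|y-x|)\,|y-x| .\tag{B3}$$

## References

[1] S. Niu, A. Bouland, H. Wang, F. Fotiadis, A. Kurdila, A. L'Afflitto, S. T. Paruchuri, and K. G. Vamvoudakis, "Tailoring reproducing kernels for optimal control via policy iteration," arXiv:2510.22494, 2025.

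[2] D. L. Kleinman, "On an iterative technique for Riccati equation computations," *IEEE Trans. Autom. Control*, vol. 13, 1968.

[3] T. Ehring, B. Azmi, and B. Haasdonk, "On the convergence of the policy iteration for infinite-horizon nonlinear optimal control problems," arXiv:2507.09994, 2025.

[4] D. A. Gomes, X. Guo, Y. Kim, H. V. Tran, and Y. P. Zhang, "Newton's method and policy iterations for viscous Hamilton–Jacobi equations," arXiv:2611.15678, 2026.

[5] T. Ehring, B. Azmi, and B. Haasdonk, "Recovery of the optimal control value function in reproducing kernel Hilbert spaces from verification conditions," arXiv:2512.07477, 2025.

[6] B. Hamzi and U. Vaidya, "Kernel-based LMI approaches to solving the Hamilton-Jacobi-Bellman equation and nonlinear optimal control," arXiv:2603.01084, 2026.

[7] Y. Nakano, "Convergence of kernel and neural-network methods for Hamilton–Jacobi–Bellman equations on unbounded domains," arXiv:2610.09299, 2026.

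[8] P. Giesl and H. Wendland, "Meshless collocation: Error estimates with application to dynamical systems," *SIAM J. Numer. Anal.*, vol. 45, 2007.

[9] P. Giesl, S. Hafstein, B. Hamzi, J. Lee, H. Owhadi, G. Santin, and U. Vaidya, "Kernel methods for the construction of certified Lyapunov functions via approximate Koopman eigenfunctions," arXiv:2602.21767, 2026.

[10] A. Bouland et al., "Rates of convergence in certain native spaces of approximations used in reinforcement learning," arXiv:2309.07383, 2023.

[11] H. Wendland, *Scattered Data Approximation*. Cambridge University Press, 2005.

[12] C. Rieger and B. Zwicknagl, "Deterministic error analysis of support vector regression and related regularized kernel methods," *J. Mach. Learn. Res.*, vol. 10, 2009.

[13] B. Jobard and W. Lefer, "Creating evenly-spaced streamlines of arbitrary density," in *Visualization in Scientific Computing '97*. Springer, 1997.

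[14] A. B. Bakushinskii, "The problem of the convergence of the iteratively regularized Gauss–Newton method," *Comput. Math. Math. Phys.*, vol. 32, 1992.

[15] J. B. Lasserre, D. Henrion, C. Prieur, and E. Trélat, "Nonlinear optimal control via occupation measures and LMI-relaxations," *SIAM J. Control Optim.*, vol. 47, 2008.

[16] E. Berthier, J. Carpentier, A. Rudi, and F. Bach, "Infinite-dimensional sums-of-squares for optimal control," in *Proc. IEEE Conf. Decision and Control*, 2022.

[17] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Mathematics 1349. Springer, 1988.

[18] F. Golse, P.-L. Lions, B. Perthame, and R. Sentis, "Regularity of the moments of the solution of a transport equation," *J. Funct. Anal.*, vol. 76, 1988.

[19] T. Dupont and R. Scott, "Polynomial approximation of functions in Sobolev spaces," *Math. Comp.*, vol. 34, 1980.
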